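# The Descent Direction Routine of LiPsMin Needs Exponentially Many Gradients in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Keywords** Piecewise linearization, Abs-normal form, Directionally active gradient, Minimum norm point, Fully corrective Frank–Wolfe method, Lower bound

**Abstract** The method LiPsMin of Fiege, Walther and Griewank finds descent directions by collecting directionally active gradients until the shortest element of their convex hull passes a relaxed descent test. We show that, in exact arithmetic and from a suitable initial gradient, this routine can take exponentially many rounds on convex functions, however far the test is relaxed. With $s$ absolute values, the worst case lies between $2^{s-1}$ and $2^s$. For functions $c^\top x+\|Ax\|_1$ in fixed dimension $n\ge2$ it is $\Theta(s^{n-1})$. In growing dimension, explicit functions of this form with coefficients of $O(s\log s)$ bits require $2^{s/3}$ rounds. The exponent in the classical bound $O(\kappa^2)$, where $\kappa$ is the Lipschitz constant divided by the slope of steepest descent, cannot be lowered even when $n$ and $s$ are polylogarithmic in $\kappa$. None of the examples depends on how ties are broken.

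## 1 Introduction

At a point where $s$ kinks meet, a piecewise linear (PL) function may have $2^s$ limiting gradients. A practical method has to find a descent direction without listing them. The classical remedy, which goes back to Wolfe [14], is to keep a bundle of gradients, try the negative of the shortest vector in its convex hull, and enlarge the bundle whenever the trial fails. Griewank, Walther, Fiege and Bosse [7] combined this scheme with the directionally active gradients supplied by algorithmic differentiation and proved its finite termination. Fiege, Walther and Griewank [4, Algo. 3] relaxed the stopping test by a factor $\beta\in(0,1)$. The resulting routine ComputeDesDir selects the next polyhedron in PLMin, the inner solver of their method LiPsMin.

It is known that the number of polyhedra visited by such solvers can grow exponentially on nonconvex problems, see [4, Tab. 8] and [6]. We ask how expensive a *single* change of polyhedron can be. Two upper bounds are available. One counts the limiting gradients. The other, for $\beta<1$, is the perceptron-type estimate $O(\kappa^2)$, cf. [13,14]. We show that neither can be improved substantially, even for convex functions.

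The closest lower bounds known to us leave this question open. In the convex case, ComputeDesDir is the fully corrective Frank–Wolfe method [8] for the minimum norm point of the subdifferential. The standard lower bound for such methods [9] covers only as many iterations as there are variables. De Loera, Haddock and Rademacher [3] proved that Wolfe's nearest point algorithm [15] is exponential under the minimum norm insertion rule. Their polytopes have linearly many vertices, so a method that retains its bundle needs only linearly many rounds on them. The exponential example for Kelley's method in [12, Sec. 3.3.2] is not polyhedral and uses an unfavorable choice among the solutions of the subproblems. Kornowski [11] gives an exponential oracle bound for deterministic Goldstein descent, which concerns nonconvex Lipschitz functions. Our functions are convex and have short abs-normal forms, and all our subproblems have unique solutions.

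Sec. 2 states the routine and the two upper bounds. Sec. 3 shows that the counting bound is sharp up to a factor of two, and treats unnested absolute values in every dimension. The recursion there repeats a run in the spirit of Klee and Minty [10]. The difficulty is that the routine forgets nothing, so the old gradients must be made useless before each repetition. Sec. 4 gives an explicit family with short coefficients and derives the results on $\kappa$ and on PLMin.

## 2 Notation and Background

A PL function is in *abs-normal form* with switching variables $z_1,\dots,z_s$ if each $z_i$ is affine in $x$ and the $|z_j|$ with $j<i$, and the function value is affine in $x$ and $|z|$. We call the form *flat* if every $z_i$ is affine in $x$ alone. We write $z_+=(z+|z|)/2$.

ComputeDesDir sees only the directional derivative of the local model at the current point, to which the proximal term contributes a linear function. We therefore take the current point to be the origin and $f:\mathbb R^n\to\mathbb R$ to be positively homogeneous, with all switching variables vanishing at $0$. The linear independence kink qualification (LIKQ) of [5] then requires the Jacobian of $z$ to have rank $s$ for every choice of signs. A *directionally active gradient* $g(d)$ is a limiting gradient at $0$ with $g(d)^\top d=f(d)$. If no switching variable vanishes at $d$, it equals $\nabla f(d)$. In this setting the routine reads as follows.

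**Algorithm 1 (ComputeDesDir [4])**

*Input: a limiting gradient $g^0$ and $\beta\in(0,1]$.*

*For $k=1,2,\dots$*

1. *Compute the shortest element $p^k$ of $\operatorname{conv}\{g^0,\dots,g^{k-1}\}$. If $p^k=0$, return $0$.*
2. *Set $d^k=-p^k$ and $g^k=g(d^k)$.*
3. *If $f(d^k)\le-\beta\|d^k\|^2$, return $d^k$.*

A *round* is one execution of Step 2. We use the standard dual description of Step 1.

**Lemma 1** *Let $p$ be the shortest element of $\operatorname{conv}G$ for a finite set $G\neq\emptyset$, and let $\rho>0$. The system $g^\top x\le-\rho$, $g\in G$, is solvable if and only if $p\ne0$. In that case its shortest solution is $-\rho p/\|p\|^2$.*

*Proof* Every solution satisfies $p^\top x\le-\rho$. Hence $p\neq0$ and $\|x\|\ge\rho/\|p\|$. Conversely, $g^\top p\ge\|p\|^2$ for all $g\in G$, so for $p\ne0$ the stated point is a solution. □

If $0\notin\partial f(0)$, we define

$$R=\max_{g\in\partial f(0)}\|g\|,\qquad \gamma=\min_{g\in\partial f(0)}\|g\|,\qquad \kappa=R/\gamma .$$

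The following bounds are standard.

**Proposition 1 (Upper bounds)** *The number of rounds of Algo. 1 is at most*

(i) *$2^s$ in general;*

(ii) *$2\,(es/(n-1))^{n-1}$ if the form is flat and $s\ge n\ge2$;*

(iii) *$1+\kappa^2/(1-\beta)^2$ if $0\notin\partial f(0)$ and $\beta<1$.*

*Proof* If $g^k$ is already in the bundle, then $f(d^k)\le-\|d^k\|^2$ and the algorithm stops. So there are at most as many rounds as limiting gradients, which gives (i). In the flat case, $s$ hyperplanes through the origin form at most $2\sum_{i<n}\binom{s-1}{i}$ open cones [2], which gives (ii).

For (iii), let $x^k=-p^k/\|p^k\|^2$. Lemma 1 yields $(x^{k+1}-x^k)^\top x^k\ge0$. If the test fails in round $k$, then $(g^k)^\top(x^k-x^{k+1})>1-\beta$. Hence

$$\|x^{k+1}\|^2\ge\|x^k\|^2+(1-\beta)^2/R^2 .$$

The claim follows from $\|x^k\|\le1/\gamma$. □

All our examples have the following property.

**Definition 1** A convex, positively homogeneous function $f$ in abs-normal form is *$N$-hard* if $0\notin\partial f(0)$ and there is an initial gradient $g^0$ such that:

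- $g^0$ belongs to an open signature polyhedron on whose closure the origin minimizes $f$;
- no switching variable vanishes at $d^1,\dots,d^N$;
- $f(d^k)>0$ for all $k<N$.

The first condition is the situation in which PLMin calls the routine. The second excludes ties. The third says that the first $N-1$ trial directions point uphill. Thus Algo. 1 needs at least $N$ rounds for every $\beta\in(0,1]$.

We will also use weighted norms $\|x\|^2=\sum_vW_vx_v^2$. It is then understood that Algo. 1 runs in the Euclidean coordinates $\sqrt{W_v}\,x_v$.

## 3 Sharpness of the Counting Bound

### 3.1 Reduction to a Cutting Plane Iteration

A *hinge sum* is a function

$$F(y)=\sum_i(z_i)_+,\qquad z_i=\alpha_i(y)+\sum_{j<i}c_{ij}(z_j)_+,\qquad c_{ij}\ge0, \tag{1}$$

where the $\alpha_i$ are affine and all decrease strictly along some common direction $u$. It is convex. Near a point where no $z_i$ vanishes, it has the form $\sum_i\mu_i\alpha_i$, with $\mu_i\ge1$ if $z_i>0$ and $\mu_i=0$ otherwise.

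Starting from $y^1=0$, let $\Gamma^k$ be the affine piece of $F$ at $y^k$, and put

$$y^{k+1}=\arg\min\{\tfrac12\|y\|^2:\ \Gamma^i(y)\le-1,\ i=1,\dots,k\}. \tag{2}$$

We call these constraints *cuts*. We say that $F$ has a *chain of length $N$* if no $z_i$ vanishes at $y^1,\dots,y^N$ and $y^N$ is the first iterate at which all $z_i$ are negative. Then $\Gamma^N\equiv0$. For $k<N$ we have $F(y^k)>0$, and $\Gamma^k$ decreases along $u$. In particular, the problems (2) with $k<N$ are strictly feasible.

**Lemma 2** *If a hinge sum on $\mathbb R^{n-1}$ with $s-1$ switching variables has a chain of length $N$, then there is an $N$-hard function on $\mathbb R^n$ with $s$ switching variables. It is flat if all $c_{ij}$ vanish.*

*Proof* Multiply the constant term of each $\alpha_i$ by a new variable $x_0$. This turns (1) into a convex homogeneous function $\hat F$ with $\hat F(1,y)=F(y)$. Choose $\theta>0$ with $\theta<F(y^k)$ for all $k<N$, put $z_0=-x_0$, and define

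$$f(x_0,y)=\hat F(x_0,y)+(z_0)_++\theta z_0,\qquad \|(x_0,y)\|^2=W_0x_0^2+\|y\|^2. \tag{3}$$

Let $P_0$ be the open polyhedron on which $z_0>0$ and all other switching variables are negative. It contains $(-\delta,u)$ for small $\delta>0$, and $f=-(1+\theta)x_0>0$ on it. We take its gradient as $g^0$.

We claim that for large $W_0$ each $d^k$, $k\le N$, is a positive multiple of $(1,y^k)$. Suppose that this holds before round $k$. With $\rho=1+\theta$, the system of Lemma 1 becomes

$$x_0\ge1,\qquad (\Gamma^i(0)-\theta)x_0+(\nabla\Gamma^i)^\top y\le-1-\theta\quad(i<k).$$

For $x_0=1$ these are the cuts that define $y^k$. Let $\lambda_i\ge0$ be their multipliers at $y^k$. With the same multipliers, $(1,y^k)$ satisfies the optimality conditions in $y$. The condition in $x_0$ holds with a nonnegative multiplier for $x_0\ge1$ provided that

$$W_0\ge\sum_i\lambda_i\,(\theta-\Gamma^i(0)). \tag{4}$$

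Choosing $W_0$ to satisfy (4) for all $k\le N$ proves the claim.

Finally, $f(1,y^k)=F(y^k)-\theta$ is positive for $k<N$ and negative for $k=N$. The latter shows that $0\notin\partial f(0)$. □

### 3.2 Repeating a Chain

We now add a variable $t$ that is expensive to move. It stays almost at rest until the chain in $y$ is exhausted. Then it is forced to jump, the earlier cuts involving $y$ become slack, and the chain starts again.

**Lemma 3** *Let a hinge sum $F$ on $\mathbb R^r$ have a chain of length $N$.*

a) *For every $m\ge2$, adding $2(m-1)$ terms $(\text{affine function})_+$ gives a hinge sum on $\mathbb R^{r+1}$ with a chain of length $mN$.*

b) *With one additional switching variable, which may enter the old ones, one obtains a hinge sum on $\mathbb R^{r+1}$ with a chain of length $2N$.*

*Proof* Fix $K>\max_kF(y^k)$. All limits below refer to $\varepsilon\downarrow0$. Since only finitely many iterates are involved, one sufficiently small $\varepsilon$ serves for all of them.

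a) The norms $\|y^k\|$ increase strictly. Hence there is an affine function $\psi(y)=\text{const}-(y^N)^\top y$ that is positive at $y^1,\dots,y^{N-1}$ and negative at $y^N$. Define

$$a_j=\varepsilon-\varepsilon^{2j}t,\qquad b_j=\varepsilon\psi(y)-K\varepsilon^{2j}t,\qquad F^+=F+\sum_{j=1}^{m-1}\big((a_j)_++(b_j)_+\big).$$

All affine parts decrease along $(u,T)$ for large $T$. Put $t_0=0$. For $1\le j<m$, the inequality $\sum_{i\ge j}a_i\le-1$ has the form $t\ge t_j$, where $\varepsilon^{2j}t_j\to1$.

We show by induction that the iteration has phases $j=1,\dots,m$ of $N$ iterates each. The $k$-th iterate of phase $j$ is $(y^k,t_{j-1})+o(1)$, and the piece of $F^+$ there is

$$\Gamma^k+\sum_{i\ge j}(a_i+b_i)\quad\text{if }k<N,\qquad\qquad \sum_{i\ge j}a_i\quad\text{if }k=N. \tag{5}$$

To find this iterate, first impose only $t\ge t_{j-1}$ and the $k-1$ cuts of the current phase. For $j>1$, this bound on $t$ is the last cut of the previous phase. For $j=1$ it is harmless, because all cuts are nonincreasing in $t$. Write $t=t_{j-1}+t'$ with $t'\ge0$. We then minimize

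$$\|y\|^2+t'^2+2t_{j-1}t'.$$

As functions of $(y,t')$, the imposed pieces converge coefficientwise to $\Gamma^1,\dots,\Gamma^{k-1}$. By strict feasibility of the limit system, there are feasible points with $t'=0$ and $y\to y^k$. The minimizers therefore satisfy $\limsup(\|y\|^2+t'^2)\le\|y^k\|^2$. Their limit points satisfy the cuts defining $y^k$, so $(y,t')\to(y^k,0)$.

Next we check the omitted cuts. The earlier bounds on $t$ hold. Every other earlier piece contains $a_{j-1}+b_{j-1}\to-1-K$. Its remaining terms $a_i,b_i$ are at most $o(1)$, and its first term is at most $F(y^k)+o(1)$ by convexity. Its value is thus below $-1$, and the point found is the true iterate.

At this point $a_i,b_i<0$ for $i<j$. For $i\ge j$ we have $\varepsilon^{2i}t=O(\varepsilon^2)$, so $a_i>0$ and $b_i$ has the sign of $\psi(y^k)$. The old switching variables have their signs at $y^k$. This proves (5). All switching variables are negative for the first time at $j=m$, $k=N$.

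b) Introduce $a=\varepsilon-\varepsilon^2t$ as the first switching variable. Add $Ka_+$ to the formula for every $z_i$ in (1), and add $a_+$ to $F$.

Where $a>0$ and the other signs are those at $y^k$, the new piece is $\Gamma^k+(1+K\mu)a$. Here $\mu=\sum_i\mu_i$ is at least $1$ for $k<N$ and is $0$ for $k=N$. The limit argument of a) shows that the first $N$ iterates are $(y^k,0)+o(1)$. The last of them generates the cut $a\le-1$.

At $a=-1$ and $y=y^k$, each of the first $N-1$ pieces is at most $F(y^k)-1-K<-1$. Moreover, the new function equals $F(y)$ wherever $a<0$. The next $N$ iterates therefore have $a=-1$ and $y=y^1,\dots,y^N$. □

**Theorem 1**

(i) *For every $s\ge2$ there is a $2^{s-1}$-hard function on $\mathbb R^s$ that has $s$ switching variables and satisfies LIKQ.*

(ii) *For all $n,m\ge2$ there is an $m^{n-1}$-hard function $c^\top x+\|Ax\|_1$ on $\mathbb R^n$, where $A$ has $s=2(m-1)(n-1)+1$ rows.*

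*Proof* The empty hinge sum on $\mathbb R^0$ has a chain of length $1$. For (ii), apply Lemma 3 a) $n-1$ times and then Lemma 2.

For (i), apply Lemma 3 b) $s-1$ times and then Lemma 2. The linear forms that occur are $-x_0$ and $\varepsilon_ix_0-\varepsilon_i^2t_i$, and they are linearly independent. For each choice of signs, the Jacobian of $z$ arises from them by multiplication with a unit triangular matrix. Hence LIKQ holds. □

Thus Prop. 1 (i) is sharp up to a factor of two. Taking $m=\lceil s/(2n-2)\rceil$ shows that Prop. 1 (ii) is sharp up to a factor $2(2e)^{n-1}$, which does not depend on $s$.

## 4 An Explicit Family with Short Coefficients

The limit arguments of Sec. 3 give no control over the size of the coefficients or over $\kappa$. We obtain such control by spending more variables.

**Theorem 2** *For all integers $L\ge1$ and $m\ge2$ there is an $N$-hard function $f(x)=c^\top x+\|Ax\|_1$ with $A\in\mathbb Q^{s\times n}$ and $c\in\mathbb Q^n$ such that*

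$$n=mL+1,\qquad s=(2m-1)L+1,\qquad N=1+m+\dots+m^L,\qquad \kappa^2\le(2^{18}mL)^{L+5}.$$

*Each coefficient has $O(L\log(mL))$ bits.*

For $m=2$ this gives $s=3L+1$ and $N=2^{L+1}-1\ge2^{s/3}$.

### 4.1 Construction and Proof

Let $\varepsilon=1/(16L)$. Let $B$ and $M$ be the powers of four with

$$16m\le B<64m,\qquad 1024L\le M/B<4096L .$$

The variables are $y_{i,j}$, with *level* $i=1,\dots,L$ and $j=1,\dots,m$. Their weights are $W_{i,j}=M^{i-1}$ for $j<m$ and $W_{i,m}=BM^{i-1}$. With the convention $y_{i,0}=y_{0,m}=1$, the switching variables are

$$\begin{aligned}
a_{i,j}&=\varepsilon\,[\,y_{i,j-1}-\tfrac12\,]-y_{i,j} &&(j<m),\\
b_{i,j}&=\varepsilon\,[\,y_{i,j-1}-y_{i-1,m}-\tfrac12\,]-y_{i,j} &&(j<m),\\
a_{i,m}&=\varepsilon\,[\,y_{i,m-1}+y_{i-1,m}-\tfrac32\,]-y_{i,m}.
\end{aligned} \tag{6}$$

They all decrease along $(1,\dots,1)$. Let $F$ be the sum of their positive parts.

The iteration (2) will simulate a counter. A *state* is a vector $r\in\{0,\dots,m\}^L$ whose entries equal to $m$ form an initial segment. Let $\ell$ be the lowest level with $r_\ell<m$, and put $\ell=L+1$ in the final state $(m,\dots,m)$. A step increases $r_\ell$ by one. If the new value is below $m$, the step is called *resetting* and also puts $r_1,\dots,r_{\ell-1}$ to zero.

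The number $T_L$ of steps from $0$ to the final state satisfies $T_L=m(T_{L-1}+1)$ with $T_0=0$. So the counter passes through exactly $N$ states.

*Example 1* For $L=m=2$ the states are

$$(0,0),\ (1,0),\ (2,0),\ (0,1),\ (1,1),\ (2,1),\ (2,2).$$

In a state $r$, we call the index $v=(i,j)$ *set* if $j\le r_i$. We define the box

$$Y(r)=\{y:\ |y_v-1|\le\tfrac18\text{ for set }v,\quad 0\le y_v\le\tfrac\varepsilon8\text{ for unset }v\}.$$

Put $H_i=a_{i,r_i+1}+b_{i,r_i+1}$ if $r_i<m-1$, and $H_i=0$ otherwise. To a set index $v$ of level $i$ we attach the affine function

$$\Gamma_v=a_v+\sum_{i'>i}H_{i'}. \tag{7}$$

**Lemma 4** *For $y\in Y(r)$ the following holds.*

a) *Every switching variable has modulus at least $\varepsilon/8$ and value at most $\varepsilon$. Those with a set index have value at most $-3/4$.*

b) *The positive switching variables are $a_{\ell,r_\ell+1}$ and the summands of the $H_i$ with $i>\ell$. In the final state there are none.*

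c) *$|\Gamma_v(y)+y_v|\le1/8$ for every set $v$.*

*Proof* If set variables are replaced by $1$ and unset ones by $0$, each bracket in (6) takes an ideal value in $\{\frac12,-\frac12,-\frac32\}$. Its actual value differs from this by at most $\frac14$.

A switching variable with a set index is therefore at most $\frac34\varepsilon-\frac78\le-\frac34$. One with an unset index lies in $[\frac\varepsilon8,\frac{3\varepsilon}4]$ if its ideal bracket is $\frac12$, and is at most $-\frac\varepsilon4$ otherwise. This proves a).

For an unset index $(i,j)$, the ideal value $\frac12$ requires $j=r_i+1$. For $a_{i,j}$ with $j<m$ nothing more is required. For $b_{i,j}$ one also needs $i>\ell$, and for $a_{i,m}$ one needs $i=\ell$. This proves b).

All ideal brackets occurring in (7) are $\pm\frac12$, and the summands of the $H_{i'}$ have unset indices. So $\Gamma_v(y)+y_v$ is a sum of at most $2L$ terms of modulus at most $\varepsilon$. This proves c). □

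**Lemma 5** *For every state $r$, the shortest solution of the system $\Gamma_v(y)\le-1$, $v$ set, lies in $Y(r)$. All these cuts are tight there, and they have multipliers whose sum is at most $M^L$.*

*Proof* Let $\Omega_i$ be the total weight of the set indices of level at most $i$. The choice of $B$ and $M$ gives

$$\Omega_i\le2BM^{i-1}\quad\text{for all }i,\qquad\qquad \Omega_i\le mM^{i-1}\quad\text{for }i\ge\ell. \tag{8}$$

For multipliers $\lambda_v$, let $\Lambda_i$ be their sum over the same indices. Let $E_{vw}$ be the coefficient of $y_w$ in $\Gamma_v(y)+y_v$. On the compact convex set

$$y\in Y(r),\qquad \lambda\ge0,\qquad \Lambda_i\le2\Omega_i\quad(\ell-1\le i\le L)$$

consider the continuous map given by

$$\begin{aligned}
y_w'&=1+\Gamma_w(y)+y_w, &\lambda_w'&=W_wy_w+\sum_v\lambda_vE_{vw} &&(w\text{ set}),\\
y_w'&=-\frac1{W_w}\sum_v\lambda_vE_{vw} && &&(w\text{ unset}).
\end{aligned}$$

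A fixed point satisfies the KKT conditions with all cuts tight, and it has $\Lambda_L\le4BM^{L-1}\le M^L$. By Brouwer's theorem, it suffices to show that the set is mapped into itself.

*Set variables.* These are covered by Lemma 4 c).

*Unset variables.* Only two kinds occur in (7), both with $i\ge\ell$. If $r_i<m-1$, then $y_{i,r_i+1}$ has coefficient $-2$ in the cuts of level below $i$. The variable $y_{i,m}$ may have coefficient $-\varepsilon$ in the cuts of level at most $i$. By (8), their images are nonnegative and bounded by

$$\frac{2\Lambda_{i-1}}{M^{i-1}}\le\frac{8B}{M}\le\frac\varepsilon8\qquad\text{and}\qquad\frac{\varepsilon\Lambda_i}{BM^{i-1}}\le\frac{2m\varepsilon}{B}\le\frac\varepsilon8,$$

respectively. All other unset variables are mapped to zero.

*Signs of the multipliers.* For set $w$, a negative entry $E_{vw}$ can occur only if $w=(\ell-1,m)$ and $v$ has level at most $\ell-1$. It then equals $-\varepsilon$, so

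$$\lambda_w'\ge\tfrac78W_w-\varepsilon\Lambda_{\ell-1}\ge(\tfrac78-4\varepsilon)W_w>0 .$$

*Sums of the multipliers.* Let $i\ge\ell-1$. No index $(i',m)$ with $i'>i$ is set. Hence the cuts of level above $i$ contain no variable of level at most $i$. The positive entries in any row of $E$ sum to at most $2L\varepsilon=\frac18$. Therefore

$$\Lambda_i'\le\tfrac98\Omega_i+\tfrac18\Lambda_i\le2\Omega_i .\qquad\square$$

*Proof of Theorem 2* We show by induction that the $k$-th iterate of (2) is the point of Lemma 5 for the $k$-th state. In the first state no index is set, and both points are zero.

By Lemma 4 b), the piece generated in a nonfinal state is $\Gamma_v$ for the index $v$ that the next step sets. Formula (7) for this piece remains valid until $v$ is reset. Indeed, until then a higher level can only move from $m-1$ to $m$, which leaves its $H$ equal to zero. So in any state the collected pieces are the current $\Gamma_v$, together with pieces whose index has been reset since their creation.

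Consider a piece of the latter kind. Let $i$ be the highest level at which a resetting step has occurred since its creation. The piece contains $a_{i,j}+b_{i,j}$, where $j-1$ was the value of $r_i$ at that time. Since then $r_i$ has increased and has not been reset, so $(i,j)$ is now set. By Lemma 4 a), the piece is at most $-\frac32+2L\varepsilon<-1$ on $Y(r)$. Hence the point of Lemma 5 satisfies all cuts, which completes the induction. By Lemma 4, $F$ has a chain of length $N$.

Now define $f$ by (3) with $\theta=\varepsilon/16$ and $W_0=M^L$. Lemma 4 gives $F(y^k)\ge\varepsilon/8>\theta$ for $k<N$. Since $\Gamma_v(0)\ge-3L\varepsilon$, we have $\theta-\Gamma_v(0)\le1$, and (4) follows from Lemma 5. Thus $f$ is flat and $N$-hard. All weights are powers of four not exceeding $M^L$, which gives the stated bit length in Euclidean coordinates.

Finally, all coefficients of the switching variables have modulus at most one, so $R^2\le(s+1)^2n$. By (8), $\|(1,y^N)\|^2\le2M^L$. Together with $f(1,y^N)=-\theta$, this gives $\gamma^2\ge\theta^2/(2M^L)$. Hence

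$$\kappa^2\le2(s+1)^2n\,(256L)^2M^L\le M^{L+5},$$

and $M<2^{18}mL$. □

In this run, each iterate is determined by the newest cut and the cuts that were tight at the previous iterate. Theorem 2 therefore remains true if gradients with slack cuts are deleted from the bundle.

### 4.2 Consequences for the Condition Number and for PLMin

**Corollary 1** *For every $\eta>0$ there are a constant $C$ and functions $c^\top x+\|Ax\|_1$ with arbitrarily large $\kappa$ and $n\le s\le(\log\kappa)^C$ on which Algo. 1, from a suitable $g^0$, needs at least $\kappa^{2-\eta}$ rounds for every $\beta\in(0,1]$.*

*Proof* Fix an integer $h\ge2/\eta$ and take $m=L^h$ in Theorem 2. Then $N\ge L^{hL}$ and $\kappa^2\le(2^{18}L^{h+1})^{L+5}$. Prop. 1 (iii) with $\beta=\frac12$ gives $N\le1+4\kappa^2$. For large $L$ we thus have $\log\kappa\ge L$, and so $s\le2L^{h+1}\le(\log\kappa)^{h+2}$. Moreover,

$$\liminf_{L\to\infty}\frac{\log N}{\log\kappa}\ge\frac{2h}{h+1}>2-\eta .\qquad\square$$

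Given a base point $\bar x$ and a coefficient $\breve q$, PLMin first minimizes $f(x)+\frac{\breve q}2\|x-\bar x\|^2$ over the closure of the polyhedron containing $\bar x$. It then calls ComputeDesDir with the gradient of that polyhedron. The next result shows that PLMin can arrive at the unfavorable call by itself.

**Corollary 2** *For $s=3L+1$, $L\ge1$, there is a function $c^\top x+\|Ax\|_1$ on $\mathbb R^s$ with invertible $A$ and coefficients of $O(s\log s)$ bits that has the following property. For every $\breve q>0$ there is a nonempty open set of base points from which the first call of ComputeDesDir in PLMin takes at least $2^{L+1}-1$ rounds, for every $\beta\in(0,1]$.*

*Proof* Take the function of Theorem 2 with $m=2$, in Euclidean coordinates. Add to each $b_{i,j}$ a new variable of its own, with a small coefficient $\nu>0$. The forms $z_0$ and $a_{i,j}$ are triangular in the old variables, so the $s$ switching variables are now linearly independent. Next subtract $\nu\sum_{i\ge1}z_i$ from the function. On the closure of $P_0$ it then equals

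$$(1+\theta)|z_0|+\nu\sum_{i\ge1}|z_i|,$$

which is at least a positive multiple of $\|x\|$. For all sufficiently small $\bar x\in P_0$, the first quadratic program therefore has the solution $x=0$. ComputeDesDir starts there from the gradient of $P_0$, with all gradients shifted by $-\breve q\bar x$.

It remains to compare this run with the unperturbed one. Suppose that corresponding elements of two bundles differ by at most $\delta$, and let $p,p'$ be the shortest elements of their convex hulls. Then $p^\top p'\ge\|p\|^2-\delta\|p\|$, and the same holds with the roles exchanged. Adding these inequalities gives

$$\|p-p'\|^2\le\delta\,(\|p\|+\|p'\|).$$

In the unperturbed run, Lemmas 1 and 4 bound all $|z_i(d^k)|$ with $k\le N$, and all $f(d^k)$ with $k<N$, below by $\theta/(2M^L)$. A gradient depends only on its signature, so errors do not accumulate while the signatures agree. By induction on $k$, a value $\nu=M^{-O(L)}$ and sufficiently small $\bar x$ preserve all these signs. The first $N-1$ trial directions thus remain ascent directions. □

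The function in Corollary 2 satisfies LIKQ, and its subdifferential at the origin is an invertible affine image of a cube. Pulling the norm back to the cube shows that the fully corrective Frank–Wolfe method, started at a suitable vertex, can need $2^{\Omega(s)}$ iterations to minimize a strictly convex quadratic of polynomial encoding length over $[0,1]^s$.

## 5 Conclusion and Outlook

The finite termination of ComputeDesDir cannot be strengthened to a polynomial bound. This remains so under convexity, LIKQ, unnested absolute values and short coefficients, and for every relaxation factor $\beta$. With nesting, the routine may evaluate half of all limiting gradients before it tries a direction of descent.

These results concern the shortest vector rule in exact arithmetic, started from a particular gradient on badly conditioned functions. Finding a descent direction is not itself hard in these examples. For $c^\top x+\|Ax\|_1$, steepest descent is a least squares problem over a box. Under LIKQ, the optimality test of [5] supplies a descent direction by linear algebra, and [1] uses a compact linear system for a related convex class. Even the same gradient oracle suffices for convex $f$: the descent directions in the unit ball contain an open ball of radius $1/(2\kappa)$, so the ellipsoid method finds one with $O(n^2\log(2\kappa))$ gradients.

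For flat convex forms in unrestricted dimension, our bounds on the worst case are $\Omega(2^{s/2})$ and $2^s$. The exact base of the exponential remains open.
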